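# Counting the estimating equations for non-monotone individualized treatment regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many estimating equations are needed for the index of a single-index treatment difference model when the equations must be valid for every link. Suppose the index has $p$ free coefficients and the link turns at most $K$ times. If fixed instruments are centered given the index, exactly $(K+1)p$ equations are needed for a full-rank Jacobian under all covariate distributions. Once $K\ge1$, no finite number of such equations excludes false roots. If the instruments may depend on the covariate distribution, the exact number is the least $m$ admitting a nonsingular bilinear map $\mathbb R^{K+1}\times\mathbb R^p\to\mathbb R^m$, and this many equations also give a unique root. Hence $p+K$ equations always suffice, and $p$ suffice exactly when $K$ is below the Radon–Hurwitz number of $p$. We find the best worst-case efficiency of $p$ equations under normal covariates. We also attain the minimal count with a doubly robust, asymptotically normal estimator that needs no smoothness of the link or of the covariate density.

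## 1. Introduction

Patients respond differently to the same treatment, and the best regime treats those whose expected treatment difference is positive. A convenient model writes this difference as $Q(\beta^TX)$, with an unknown link $Q$ and an index $\beta$ that has $p$ free coefficients. A monotone link gives a regime with one threshold. A non-monotone link allows, for example, treatment at both extremes of the index.

One group of estimators learns the derivative $Q'$ from the outcomes and uses it in the equation for $\beta$. It includes profile least squares (Ichimura, 1993) and the methods of Liang and Yu (2022), who also characterized the valid estimating functions for this model.

A second group avoids $Q'$. Its members usually assume a monotone link (Fan et al., 2017; Balabdaoui et al., 2019) or a nonzero average derivative (Powell et al., 1989). The latter assumption persists in recent work on non-monotone links (Dey et al., 2026). It is well known that first moments can miss a symmetric link and that higher moments help (Cook and Weisberg, 1991; Li, 1992; Dudeja and Hsu, 2018). Newey and Stoker (1993) combined several weighted average derivatives to gain efficiency. Domínguez and Lobato (2004) gave parametric examples in which finitely many instruments leave false roots.

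Ghosh et al. (2024) drop monotonicity but keep a doubly robust system of $p$ equations free of $Q'$. This raises a question that, to our knowledge, has not been studied: how many such equations does a non-monotone link require? In this paper, we answer it. The table gives the minimal numbers, with the terms and the bilinear number $\nu$ defined in Section 2.

| Instruments | Requirement | Monotone link | At most $K\ge1$ turns |
|---|---|---|---|
| Centered, for all designs | Full-rank Jacobian | $p$ | $(K+1)p$ |
| Centered, for all designs | Also a unique root | $p$ | No finite number |
| Adapted to the design | Either requirement | $p$ | $\nu(K+1,p)\le p+K$ |

We also show that the equation of Ghosh et al. identifies the index under every design if and only if the link is monotone. In their two non-monotone simulations, its population version with a correct propensity model vanishes for every $\beta$. We follow the numbering of their arXiv version.

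Section 2 defines the systems and gives the estimator. Section 3 states the results, Section 4 applies them to the designs of Ghosh et al., and Section 5 discusses their scope. Proofs are in the Appendix.

## 2. Model and Estimation

Let $X=(X_1,X_L^T)^T\in\mathbb R^{p+1}$ be the covariates, $A\in\{0,1\}$ the treatment, and $Y_0,Y_1$ the potential outcomes. The model is
$$Y_1-Y_0=Q(\beta_0^TX)+\epsilon,\qquad E(\epsilon\mid X)=0. \tag{1}$$
Write $\beta=(1,b^T)^T$, $T=\beta^TX$, $T_0=\beta_0^TX$ and $\tau(X)=Q(T_0)$. Let $\pi_0(X)=E(A\mid X)$ and $\mu_0(X)=E(Y_0\mid X)$. We observe $n$ independent copies of $(X,A,Y)$.

**Assumption 1.** $Y=AY_1+(1-A)Y_0$.

**Assumption 2.** $A\perp(Y_0,Y_1)\mid X$, and $\pi_0$ is bounded away from 0 and 1.

A *design* is a continuous positive density $f$ for $X$ with all moments finite. A link *has at most $K$ turns* if there are points $t_1<\dots<t_k$, $k\le K$, such that it is alternately strictly increasing and strictly decreasing on the complementary open intervals. Its *sign polynomial* $P_Q(t)=\pm\prod_i(t-t_i)$ is chosen positive where $Q$ increases.

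Let $\mathcal Q_K$ consist of the links with at most $K$ turns whose derivative is continuous and of polynomial growth. It contains the set $\mathcal P_K$ of nonconstant polynomials of degree at most $K+1$.

For working models $\pi(X)$ and $\mu(X)$, put
$$R=\frac{(A-\pi)(Y-\mu)}{\pi(1-\pi)},\qquad \tilde Q(T)=\frac{E(R\mid T)}{E(A/\pi\mid T)}.$$
The population equation of Ghosh et al. is
$$E\big[\{R+(1-A/\pi)\tilde Q(T)\}\{X_L-E(X_L\mid T)\}\big]=0. \tag{2}$$

More generally, a *system of $m$ equations* is a family of square-integrable instruments $g(X,b)\in\mathbb R^m$ that do not depend on $Q$ and satisfy $E\{g(X,b)\mid T\}=0$. Its mean and Jacobian are
$$\Psi(b)=E\{\tau(X)g(X,b)\},\qquad J=E\{Q'(T_0)\,g(X,b_0)X_L^T\}. \tag{3}$$
Since $\Psi(b)=E[\{Q(T_0)-Q(T)\}g(X,b)]$, we have $\Psi(b_0)=0$. If $g$ is $L^2$-continuous in $b$, the same identity gives $\Psi'(b_0)=-J$.

The system is *regular* if $J$ has rank $p$, which is the usual condition for root-$n$ asymptotic normality. It is *centered* if
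$$g(X,b)=h(X,b)-E\{h(X,b)\mid T\}, \tag{4}$$
where $h(\cdot,b)$ is continuous, has polynomial growth, and is the same for all designs.

**Proposition 1.** *Let $f$ be a design, and let $Y_0$, $\epsilon$ and $\mu(X)$ have all moments finite.*

*(a) Suppose $\pi$ and $\pi_0$ are continuous and bounded away from 0 and 1. If $\pi=\pi_0$ or $\mu=\mu_0$, the left side of (2) is a positive multiple of $\Psi(b)$ for the centered system $h=X_L$, under the design proportional to $f\pi_0/\pi$.*

*(b) Fix $f$ and $\pi_0$. Let $\psi(x,a,y,b)\in\mathbb R^m$ be continuous and of polynomial growth in $(x,y)$. Suppose $E\psi(X,A,Y,b_0)=0$ for all $b_0$, all $Q\in\mathcal Q_0$, and all laws of $(Y_0,\epsilon)$ allowed above. Then there is a system $g$ such that $E\psi(X,A,Y,b)=\Psi(b)$ for all $b$, $K$ and $Q\in\mathcal Q_K$.*

By part (b), allowing estimating functions that are nonlinear in the outcome cannot lower our counts.

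To construct a small system, let $\nu(K+1,p)$ be the least $m$ for which there are $m\times p$ matrices $N_0,\dots,N_K$ such that
$$N(c)=\sum_{j=0}^Kc_jN_j\quad\text{has rank }p\text{ for every }c\neq0. \tag{5}$$
Equivalently, the bilinear map $(c,v)\mapsto N(c)v$ is *nonsingular*: it vanishes only if $c=0$ or $v=0$. Fix such matrices with $m=\nu(K+1,p)$, and define
$$w_j(x)=\partial_1^{\,j}(1-|x|^2)_+^{\,j+2},\qquad g(x,b)=\frac1{f(x)}\sum_{j=0}^KN_j\{b\,\partial_1w_j(x)-\nabla_Lw_j(x)\}. \tag{6}$$
Each summand is a weighted average derivative equation in the sense of Newey and Stoker (1993). The $w_j$ are supported on the unit ball $\mathbb B$. Any other ball can be used after translating $X$ and multiplying it by a scalar.

Because $f$ is unknown, we replace $1/f$ by minimax balancing weights (Hirshberg et al., 2019; Hirshberg and Wager, 2021). Below, $H$ ranges over closed half-spaces.

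**Algorithm.**

*Step 1.* Fit parametric models $\pi(x,\gamma)$ and $\mu(x,\alpha)$, giving $\hat\eta=(\hat\gamma,\hat\alpha)$.

*Step 2.* Compute $\Delta_n=\sup_H|n^{-1}\sum_i\{A_i-\pi(X_i,\hat\gamma)\}1_{H\cap\mathbb B}(X_i)|$. If $\Delta_n\le n^{-1/3}$, set $W_i=1$ and $U_i(\eta)=R_i(\eta)$. Otherwise set $W_i=A_i$ and $U_i(\eta)=Y_i-\mu(X_i,\alpha)$.

*Step 3.* For each $\ell=\partial_kw_j$, consider weights $\omega_i$ that vanish unless $W_i=1$ and $X_i\in\mathbb B$. Let $\hat\omega$ minimize
$$n\,\mathcal I(\omega)^2+\frac1n\sum_i\omega_i^2,\qquad \mathcal I(\omega)=\sup_H\Big|\frac1n\sum_i\omega_i1_H(X_i)-\int_H\ell\,dx\Big|. \tag{7}$$
Put $\hat\theta_{jk}=n^{-1}\sum_i\hat\omega_iU_i(\hat\eta)$ and $\hat\theta_{jL}=(\hat\theta_{j2},\dots,\hat\theta_{j,p+1})^T$.

*Step 4.* Let $\hat b$ be the least squares solution of the $\nu(K+1,p)$ linear equations
$$\hat\Psi(b)=\sum_jN_j(b\,\hat\theta_{j1}-\hat\theta_{jL})=0.$$

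The link and the regime can then be estimated by smoothing on $\hat\beta^TX$, as in Ghosh et al.

## 3. Theoretical Properties

Condition (C8) of Ghosh et al. restricts the roots of $Q$. We count turns instead, because a bound on the number of roots does not help.

**Proposition 2.** *For any design, any $b_0$ and any finite system, there is a polynomial link that has exactly one real root, which is simple, and has $J=0$.*

Our results for centered systems rest on one alternative. For fixed $\beta$, use the coordinates $t=\beta^Tx$ and $z=x_L$.

**Lemma 1.** *Let $u(t,z)\in\mathbb R$ and $h(t,z)\in\mathbb R^m$ be continuous and of polynomial growth. Then $E\,\mathrm{cov}(u,h\mid T)\ne0$ under every design if and only if some $\phi=a^Th$ satisfies*
$$\{u(t,z)-u(t,z')\}\{\phi(t,z)-\phi(t,z')\}\ge0\quad\text{for all }t,z,z', \tag{8}$$
*with strict inequality somewhere.*

**Theorem 1.** *Consider the centered system $h=X_L$. Fix $Q\in\mathcal Q_K$ and $b\ne b_0$. The following are equivalent:*

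*(i) $Q$ is monotone;*

*(ii) the system is regular under every design;*

*(iii) $\Psi(b)\ne0$ under every design.*

Thus, for any non-monotone link, any prescribed false index solves (2) in some randomized trial. Regularity can be restored by adding equations.

**Theorem 2.** *Fix $b_0$.*

*(a) The centered system with blocks $X_L,\,TX_L,\dots,T^KX_L$ is regular for every design and every $Q\in\mathcal Q_K$.*

*(b) A centered system that is regular for every design and every $Q\in\mathcal P_K$ has $m\ge(K+1)p$.*

*(c) If equality holds in (b) and $p\ge2$, then $h(\cdot,b_0)$ consists of blocks $\lambda_0(T_0)X_L,\dots,\lambda_K(T_0)X_L$ for scalar functions $\lambda_j$, up to an invertible linear transformation and added functions of $T_0$.*

False roots cannot be removed in this way.

**Theorem 3.** *For every finite centered system and every $b\ne b_0$, there are a design and a smooth link $Q\in\mathcal Q_1$, with exactly two roots, both simple, such that $\Psi(b)=0$.*

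We next let the instruments depend on the design. Write $p=2^{4r+s}\times(\text{odd})$ with $0\le s\le3$. The Radon–Hurwitz number is $\rho(p)=8r+2^s$. We use three classical results.

- **(F1)** If $K<\rho(p)$, there are $p\times p$ matrices $N_0,\dots,N_K$ with $N(c)^TN(c)=|c|^2I$ for all $c$ (Hurwitz and Radon; see Shapiro, 2000, Chapter 1).
- **(F2)** If the sum of $p$ copies of the tautological line bundle over $\mathbb{RP}^K$ is trivial, then $K<\rho(p)$ (Adams, 1962, Theorem 7.4).
- **(F3)** If $\nu(K+1,p)\le m$, then $(x+y)^m=0$ in $\mathbb F_2[x,y]/(x^{K+1},y^p)$ (Hopf and Stiefel; see Shapiro, 2000, Chapter 12).

The weights in (6) are chosen so that their projections onto every index form a Chebyshev system (Karlin and Studden, 1966). This gives the next lemma.

**Lemma 2.** *For every locally bounded Borel $Q$ and every $b_0$, there is $c\in\mathbb R^{K+1}$ with*
$$\int Q(\beta_0^Tx)\nabla w_j(x)\,dx=-c_j\beta_0,\qquad j=0,\dots,K.$$
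*If $Q$ has at most $K$ turns, then $c\neq0$.*

**Theorem 4.** *Fix any design.*

*(a) A system that is regular at some fixed $b_0$ for every $Q\in\mathcal P_K$ has $m\ge\nu(K+1,p)$.*

*(b) For every $b_0$ and $Q\in\mathcal Q_K$, the system (6) has $\Psi(b)=N(c)(b_0-b)$ with $c\ne0$. It is therefore regular, and $b_0$ is its only root.*

*(c) We have $p\le\nu(K+1,p)\le p+K$. Moreover, $p$ equations suffice if and only if $K<\rho(p)$.*

For a link with one turn, the minimum is $p$ when $p$ is even and $p+1$ when $p$ is odd. The proof that $K<\rho(p)$ is necessary uses only that $J$ is continuous and odd in $Q$. It therefore also applies to the Hessian of the concordance function of Fan et al. (2017), which is linear in $Q$.

To measure the information lost by using few equations, define, with $g=g(X,b_0)$,
$$\mathrm{eff}(g,Q)=\min_{v\ne0}\frac{v^TJ^T\{E(gg^T)\}^{-}Jv}{E\{Q'(T_0)^2\,\mathrm{var}(v^TX_L\mid T_0)\}}.$$
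For homoscedastic residuals, this compares the optimally weighted system with the efficient score, in the least favorable direction.

**Theorem 5.** *Let $X$ be normal with nonsingular covariance. Every system of $m$ equations satisfies*
$$\inf_{Q\in\mathcal P_K}\mathrm{eff}(g,Q)\le \frac{m}{(K+1)p}.$$
*Among systems of $p$ equations,*
$$\max_g\inf_{Q\in\mathcal P_K}\mathrm{eff}(g,Q)=\begin{cases}1/(K+1),&K<\rho(p),\\0,&K\ge\rho(p).\end{cases}$$

Finally, we show that the count in Theorem 4 can be attained without knowing $f$.

**Regularity Conditions.**

- **(C1)** $X$ has a density $f$, not necessarily continuous, that is bounded away from zero on $\mathbb B$.
- **(C2)** $Q$ is locally bounded and has at most $K$ turns. It may have jumps. Also, $E(Y_0^2+Y_1^2\mid X)$ is bounded on $\mathbb B$.
- **(C3)** $\hat\eta-\eta_0=n^{-1}\sum_i\phi_\eta(X_i,A_i,Y_i)+o_p(n^{-1/2})$, where $\phi_\eta$ has mean zero and finite variance. For $x\in\mathbb B$ and $\eta$ near $\eta_0$, the working models and their first two $\eta$-derivatives are bounded, and $\pi$ is bounded away from 0 and 1.
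- **(C4)** Either $\pi(\cdot,\gamma_0)=\pi_0$ almost everywhere on $\mathbb B$, or $\mu(\cdot,\alpha_0)=\mu_0$ almost everywhere on $\mathbb B$.

From now on, $(W,U)$ denotes the first choice in Step 2 if the propensity model is correct on $\mathbb B$, and the second choice otherwise. Put $f_W(x)=f(x)E(W\mid X=x)$, and let $g_W$ be $g(\cdot,b_0)$ in (6) with $f_W$ in place of $f$. Ratios with denominator $f_W$ are set to zero outside $\mathbb B$.

**Lemma 3.** *Under (C1), the minimizer of (7) satisfies*
$$n\,\mathcal I(\hat\omega)^2+\frac1n\sum_i\Big\{\hat\omega_i-\frac{W_i\,\ell(X_i)}{f_W(X_i)}\Big\}^2=o_p(1).$$

Convergence of minimax weights of this kind is due to Hirshberg and Wager (2021). Hirshberg et al. (2019) proved negligible bias for balls in smooth reproducing kernel spaces. We give a direct proof of both properties for half-spaces.

**Theorem 6.** *Under (C1)–(C4), $\sqrt n(\hat b-b_0)$ is asymptotically normal with mean zero and covariance $M\,E(\zeta\zeta^T)M^T$. Here $M=\{N(c)^TN(c)\}^{-1}N(c)^T$, with $c$ from Lemma 2, and*
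$$\zeta=Wg_W(X)\{U(\eta_0)-\tau(X)\}+E\Big\{Wg_W(X)\frac{\partial U(\eta_0)}{\partial\eta^T}\Big\}\phi_\eta .$$

The two terms of $\zeta$ come from outcome noise and from fitting the working models. The estimator uses no bandwidth or starting value, and the rank condition follows from (C2).

## 4. The Simulation Designs Revisited

The calculations in this section are exact. We ran no new simulations.

### 4.1 Normal covariates

Ghosh et al. take $X\sim N(0,I_4)$ and $\beta_0=(1,1,-1,1)^T$, so $p=3$. With a correct propensity model, Proposition 1 and Stein's identity reduce the left side of (2) to
$$E\{Q'(T_0)\}\Big(I-\frac{bb^T}{1+|b|^2}\Big)(b_0-b).$$
For their links $2t$, $t+\sin t$ and $t^2-2$, the scalar factor is $2$, $1+e^{-2}$ and $0$, respectively.

The last link is used in their Simulations 3 and 6. There every $b$ solves the population equation, and the matrix $\mathbf B$ that their Theorem 1 inverts is zero. That theorem therefore does not account for the accuracy reported in those two simulations.

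Since $\rho(3)=1$, no three equations are regular for all links of degree one or two. Four equations suffice for all of $\mathcal Q_1$:
$$g(x,b)=\begin{pmatrix}x_L-bx_1\\0\end{pmatrix}+\begin{pmatrix}0\\x_1x_L-b(x_1^2-1)\end{pmatrix}.$$
Indeed, Stein's identity gives
$$\Psi(b)=c_0\begin{pmatrix}b_0-b\\0\end{pmatrix}+c_1\begin{pmatrix}0\\b_0-b\end{pmatrix},$$
where $c_0=EQ'(T_0)$ and $c_1=E\{T_0Q'(T_0)\}/|\beta_0|^2$. These cannot both vanish, because $E\{P_Q(T_0)Q'(T_0)\}>0$. For $t^2-2$ they are $0$ and $2$.

### 4.2 Dependence on the dimension

The table compares $p=3$ with $p=8$, the dimension of their birth-weight analysis. Some covariates in that analysis are discrete, so $p=8$ is only an illustration.

| $K$ | 0 | 1 | 3 | 4 | 7 | 8 |
|---|---|---|---|---|---|---|
| $p=3$, centered | 3 | 6 | 12 | 15 | 24 | 27 |
| $p=3$, adapted | 3 | 4 | 4 | 7 | 8 | 11 |
| $p=8$, centered | 8 | 16 | 32 | 40 | 64 | 72 |
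| $p=8$, adapted | 8 | 8 | 8 | 8 | 8 | 16 |

The adapted entries are attained by multiplication of polynomials, quaternions or octonions. They are minimal by (F3).

## 5. Discussion

With centered instruments, each turn of the link costs $p$ further equations, and one turn already permits false roots. With instruments adapted to the design, $K$ turns cost at most $K$ further equations and the root is unique. The number $\nu$ has no known closed form in general, so Theorem 4 identifies the statistical count with a classical algebraic one.

The lower bounds concern equations fixed before the outcomes are seen. They do not restrict methods that estimate $Q'$. They are also worst-case statements: equation (2) can work for a particular non-monotone link and design. Theorem 3 allows the design to vary without a support prescribed in advance.

Theorem 6 holds at each fixed distribution. Its double robustness comes from the specification check in Step 2, and we claim no uniformity over nearly correct propensity models. Program (7) is convex but expensive in high dimensions. In practice, Theorem 5 favors keeping all $(K+1)p$ unmixed equations in (6), or using $\hat b$ to start an efficient procedure. The corresponding counts for several indices, or for several treatments sharing an index, remain open.

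## Appendix

### A.1 Proof of Proposition 1

(a) Put $s=\pi_0/\pi$. Under either correct model,
$$E(R\mid X)=s\tau+(\mu_0-\mu)\Big(s-\frac{1-\pi_0}{1-\pi}\Big)=s\tau.$$
Hence $\tilde Q=E(s\tau\mid T)/E(s\mid T)$, which is the conditional mean of $\tau$ given $T$ under the design $sf/E(s)$.

Both $X_L-E(X_L\mid T)$ and $s(\tau-\tilde Q)$ have conditional mean zero given $T$. So the left side of (2) equals $E\{s(\tau-\tilde Q)X_L\}$. This is $E(s)$ times $E\,\mathrm{cov}(\tau,X_L\mid T)$ computed under that design.

(b) Fix $b$. Take true index $\beta$, $Y_0=0$ and $Q(t)=t+a$. Compare $\epsilon=0$ with $\epsilon=r\xi1_C(X)$, where $\xi$ is an independent fair sign and $C$ is a Borel set. Subtracting the two means gives
$$E\big[\pi_01_C\{\psi(X,1,T+a+r,b)+\psi(X,1,T+a-r,b)-2\psi(X,1,T+a,b)\}\big]=0.$$
Since $C$, $a$ and $r$ are arbitrary and $\psi$ is continuous, $\psi(x,1,y,b)$ is affine in $y$. Let $k(x,b)$ be its slope and put $g=\pi_0k$. Under any distribution in the model,
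$$E\psi(X,A,Y,b)=E\psi(X,A,Y_0,b)+E\{\tau(X)g(X,b)\}.$$

Keep the law of $(X,A,Y_0)$, and apply unbiasedness with $\tau=Q(T)$ and $\tau=2Q(T)$, where $Q\in\mathcal Q_0$. It follows that the first term on the right is zero and that $E\{Q(T)g\}=0$. Every smooth compactly supported function is a difference of two members of $\mathcal Q_0$. Hence $E(g\mid T)=0$. ∎

### A.2 Proof of Proposition 2

The map $Q\mapsto J$ is linear with values in a finite-dimensional space, so it annihilates some nonzero odd polynomial. Subtracting a large constant leaves $J$ unchanged and produces exactly one real root, which is simple. ∎

### A.3 Proof of Lemma 1

Put $D(t,z,z')=\{u(t,z)-u(t,z')\}\{h(t,z)-h(t,z')\}$. If $Z$ and $Z'$ are independent draws of $X_L$ given $T=t$, then
$$C(t):=\mathrm{cov}(u,h\mid T=t)=\tfrac12E\,D(t,Z,Z').$$
If (8) holds with strict inequality somewhere, continuity and positivity of the design give $a^TE\,C(T)>0$.

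Suppose instead that no such $a$ exists. Let $\mathcal L$ be the span of the values of $D$. If $\mathcal L=\{0\}$, every design has $E\,C(T)=0$, so assume otherwise.

The convex cone generated by the values of $D$ is all of $\mathcal L$. Otherwise it would lie in a closed half-space of $\mathcal L$, whose normal would be an admissible $a$. Hence finitely many values $D_k=D(t_k,z_k,z_k')$ generate $\mathcal L$ as a cone. Equivalently, $0$ is interior to their convex hull in $\mathcal L$. This property survives small perturbations within $\mathcal L$, so we may take the $t_k$ distinct.

Let $\varphi_\sigma$ denote the centered normal density with covariance $\sigma^2I$. Choose smooth cutoffs $0\le\chi_k\le1$ with disjoint compact supports and $\chi_k(t_k)=1$. Set
$$f(z\mid t)=\sum_k\chi_k(t)\frac{\varphi_\sigma(z-z_k)+\varphi_\sigma(z-z_k')}2+\Big\{1-\sum_k\chi_k(t)\Big\}\varphi_1(z).$$
Then $C$ is continuous, has polynomial growth and takes values in $\mathcal L$. Also, $C(t_k)\to D_k/4$ as $\sigma\to0$.

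Choose $\sigma$ small and then $\sigma'$ small. The vectors $\int C(t)\varphi_{\sigma'}(t-t_k)\,dt$ then generate $\mathcal L$ as a cone. So there are $\lambda_k\ge0$ with
$$\int C(t)\Big\{\varphi_1(t)+\sum_k\lambda_k\varphi_{\sigma'}(t-t_k)\Big\}dt=0.$$
Normalize the expression in braces and use it as the density of $T$. This gives a design with $E\,C(T)=0$. ∎

The construction also works with the normal densities truncated to a large box in $(t,z)$. The counterexamples below can therefore be given compact support and a density bounded away from zero and infinity on it.

### A.4 Proof of Theorem 1

Put $\delta=b_0-b$, so that $T_0=T+\delta^TX_L$. Under (i), $Q$ is strictly monotone. Hence, for $v\ne0$,
$$v^TJv=E\{Q'(T_0)\,\mathrm{var}(v^TX_L\mid T_0)\}\ne0,$$
$$\delta^T\Psi(b)=E\,\mathrm{cov}\{Q(T+\delta^TX_L),\delta^TX_L\mid T\}\ne0.$$
This gives (ii) and (iii).

Under (ii), apply Lemma 1 at $\beta_0$ with $u=Q'(t)v^Tz$ and $v\ne0$. It gives $a\ne0$ with $Q'(t)(v^Ty)(a^Ty)\ge0$ for all $t$ and $y$. Choosing $y$ with both inner products nonzero shows that $Q'$ does not change sign.

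Under (iii), apply Lemma 1 at $\beta$ with $u=Q(t+\delta^Tz)$. It gives $a\ne0$ with $\{Q(t+\delta^Ty)-Q(t)\}a^Ty\ge0$ for all $t$ and $y$. Choose $y$ with $\delta^Ty>0$ and $a^Ty\ne0$. Letting $y$ run through its positive multiples shows that $Q$ is monotone. ∎

### A.5 Proof of Theorem 2

(a) Suppose $Jv=0$. Combine the blocks with the coefficients of $P_Q$ and multiply by $v^T$. This gives
$$E\{P_Q(T_0)Q'(T_0)\,\mathrm{var}(v^TX_L\mid T_0)\}=0.$$
The function $P_QQ'$ is nonnegative and is positive on an interval. Hence $v=0$.

(b) Work at $\beta_0$. Let $\mathcal V$ be the span of the components of $h(t,z)-h(t,0)$, so that $\dim\mathcal V\le m$. For $v\ne0$, let $\mathcal V_v$ consist of its members that depend only on $(t,v^Tz)$. We claim that $\dim\mathcal V_v\ge K+1$.

Suppose not. Let $S\in\mathbb R$ and $Z,Z'\in\mathbb R^p$ be independent and standard normal. Define
$$\Lambda(q,\phi)=E\big[q(S)\,v^T(Z-Z')\{\phi(S,Z)-\phi(S,Z')\}\big].$$
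By counting dimensions, some nonzero polynomial $q$ of degree at most $K$ has $\Lambda(q,\phi)=0$ for all $\phi\in\mathcal V_v$.

Take $Q'=q$ and $u=q(t)v^Tz$. By regularity, $Jv=E\,\mathrm{cov}(u,h\mid T_0)\ne0$ under every design. Lemma 1 then gives $\phi\in\mathcal V$ with
$$q(t)\,v^T(z-z')\{\phi(t,z)-\phi(t,z')\}\ge0,$$
strictly somewhere. Thus $\Lambda(q,\phi)>0$.

Now let $q(t)\ne0$ and $v^Tz=v^Tz'$. Replacing $z$ by $z\pm\varepsilon v$ and letting $\varepsilon\downarrow0$ gives $\phi(t,z)=\phi(t,z')$. By continuity this also holds at the zeros of $q$. So $\phi\in\mathcal V_v$, which contradicts the choice of $q$ and proves the claim.

Let $e_1,\dots,e_p$ be the coordinate vectors. Members of $\mathcal V_{e_k}$ vanish when $z_k=0$, so restriction to the coordinate axes shows that $\mathcal V_{e_1}+\dots+\mathcal V_{e_p}$ is a direct sum. Hence $m\ge(K+1)p$.

(c) Under equality, this sum is all of $\mathcal V$. Take $v=(1,\dots,1)^T$. Any member of $\mathcal V_v$ can be written as $\phi(t,\sum_kz_k)=\sum_k\phi_k(t,z_k)$ with $\phi_k\in\mathcal V_{e_k}$. Restriction to the axes gives $\phi_k=\phi$.

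Since $p\ge2$, the function $\phi(t,\cdot)$ is additive. It is continuous, so it is linear, with slope $\lambda(t)$. Thus $\lambda(t)z_k\in\mathcal V$ for every $k$. The slopes form a space of dimension at least $K+1$, so these products span $\mathcal V$. ∎

### A.6 Proof of Theorem 3

Work at the false index $\beta$, and define $\mathcal V$ as in A.5. Put $\delta=b_0-b$ and $s(t,z)=t+\delta^Tz=\beta_0^Tx$.

Call a finite set $\mathcal N$ of pairs *nested* if it can be listed as $(l_1,r_1),\dots,(l_k,r_k)$ with
$$l_k<\dots<l_1<0<r_1<\dots<r_k.$$
Let $\mathcal V(\mathcal N)$ consist of those $\phi\in\mathcal V$ such that $\phi(t,z)=\phi(t,z')$ whenever $(s(t,z),s(t,z'))\in\mathcal N$. Choose a nested set that minimizes the dimension of this subspace. We show that the minimum is zero.

Put $l_0=r_0=0$, $l_{k+1}=-\infty$ and $r_{k+1}=\infty$. For $0\le i\le k$, take any $l\in(l_{i+1},l_i)$ and $r\in(r_i,r_{i+1})$. Adding $(l,r)$ keeps the set nested, so by minimality it does not shrink $\mathcal V(\mathcal N)$.

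Hence, for $\phi\in\mathcal V(\mathcal N)$ and fixed $t$, the function $\phi(t,\cdot)$ is constant on the union of the slabs $\{l_{i+1}<s<l_i\}$ and $\{r_i<s<r_{i+1}\}$. These finitely many slabs have dense union in $\mathbb R^p$. The continuous function $\phi(t,\cdot)$ thus takes finitely many values, so it is constant. It vanishes at $z=0$, so $\phi=0$.

Let $\vartheta$ be smooth and affine in each tail, with $\vartheta'>0$, $\vartheta(0)=0$ and $\vartheta(r_i)=i=-\vartheta(l_i)$. Put $Q=\vartheta^2-2$. This link has one turn and two simple roots, and $Q(l_i)=Q(r_i)$ for $1\le i\le k$.

Suppose that $\phi\in\mathcal V$ satisfies (8) with $u=Q\{s(t,z)\}$. Let $s(t,z)=l_i$ and $s(t,z')=r_i$. Because $Q'(l_i)\ne0$, replacing $z$ by $z\pm\varepsilon\delta$ gives the first factor of (8) either sign. Letting $\varepsilon\downarrow0$ yields $\phi(t,z)=\phi(t,z')$. So $\phi\in\mathcal V(\mathcal N)=\{0\}$, and (8) is nowhere strict. By Lemma 1, some design has $\Psi(b)=E\,\mathrm{cov}(u,h\mid T)=0$. ∎

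### A.7 Proof of Lemma 2

Let $L=|\beta_0|$. The image of the measure $(1-|x|^2)_+^{j+2}dx$ under $x\mapsto\beta_0^Tx$ has density
$$G_j(t)=\kappa_j(L^2-t^2)_+^{\,j+2+p/2},\qquad\kappa_j>0.$$
Both densities have compact support and $j+1$ continuous derivatives. The first coordinate of $\beta_0$ is 1, so for smooth $Q$, integration by parts gives
$$\int Q(\beta_0^Tx)\nabla w_j\,dx=(-1)^{j+1}\beta_0\int Q^{(j+1)}G_j\,dt=\beta_0\int Q\,G_j^{(j+1)}dt.$$
The outer expressions integrate $Q$ against compactly supported finite measures. They therefore agree for all locally bounded Borel $Q$, and $c_j=-\int QG_j^{(j+1)}dt$.

If $Q$ has at most $K$ turns, it has locally bounded variation, so $c_j=\int G_j^{(j)}dQ$. By the Rodrigues formula,
$$G_j^{(j)}(t)=(L^2-t^2)_+^{\,2+p/2}P_j(t),$$
where $P_j$ is a polynomial of degree exactly $j$. Write $P_Q=\sum_{j\le K}a_jP_j$. Then
$$\sum_ja_jc_j=\int(L^2-t^2)_+^{\,2+p/2}P_Q(t)\,dQ(t)>0.$$
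Jumps at the turning points contribute nothing, because $P_Q$ vanishes there. ∎

### A.8 Proof of Theorem 4

(a) Let $N_j$ be the Jacobian for the link $t^{j+1}$. For $c\ne0$, the link $\sum_jc_jt^{j+1}$ belongs to $\mathcal P_K$ and has Jacobian $N(c)$. Regularity gives (5).

(b) The instrument (6) is bounded in $x$ and affine in $b$. By Lemma 2,
$$E\{Q(\beta_0^TX)g(X,b)\}=\sum_jN_j(-c_jb+c_jb_0)=N(c)(b_0-b).$$
Taking $b_0=b$ and arbitrary bounded $Q$ shows that $E(g\mid T)=0$, so (6) is a system. For $Q\in\mathcal Q_K$ we have $c\ne0$, so $J=N(c)$ has rank $p$.

(c) Rank $p$ requires $m\ge p$. Multiplying a polynomial of degree at most $K$ by one of degree at most $p-1$ is a nonsingular bilinear map into $\mathbb R^{p+K}$. If $K<\rho(p)$, then (F1) gives $\nu(K+1,p)=p$.

Conversely, let $c\mapsto J(c)$ be a continuous odd map from the sphere $S^K$ to the invertible $p\times p$ matrices. The sum of $p$ tautological line bundles is $S^K\times\mathbb R^p$ modulo $(c,v)\sim(-c,-v)$. The map $(c,v)\mapsto([c],J(c)v)$ trivializes it, so $K<\rho(p)$ by (F2). For linear maps this is the theorem of Adams et al. (1965). ∎

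### A.9 Proof of Theorem 5

Let $\Sigma=\mathrm{var}(X_L\mid T_0)$ and $\xi=\Sigma^{-1/2}\{X_L-E(X_L\mid T_0)\}$. Then $\xi$ is standard normal and independent of $T_0$. Put $S_{Q,v}=Q'(T_0)\,v^T\Sigma^{1/2}\xi$.

Since $Jv=E(gS_{Q,v})$, the ratio defining $\mathrm{eff}$ equals $\|\Pi_gS_{Q,v}\|^2/\|S_{Q,v}\|^2$. Here $\Pi_g$ is the $L^2$ projection onto the span of the components of $g$.

Let $q_0,\dots,q_K$ be the orthonormal polynomials of $T_0$. The $(K+1)p$ variables $q_j(T_0)\xi_k$ are orthonormal, and each equals $S_{Q,v}$ for some $Q\in\mathcal P_K$ and some $v$. The squared norms of their projections sum to at most $m$. This proves the bound.

If $m=p$ and $K\ge\rho(p)$, Theorem 4 gives $Q\in\mathcal P_K$ with singular $J$, so the efficiency is zero.

If $K<\rho(p)$, take the matrices in (F1) and put $g=\sum_jq_j(T_0)N_j\xi$, with the same construction at every $b$. Each $N_j$ is orthogonal, so $E(gg^T)=(K+1)I$. For $Q'=\sum_jc_jq_j$ we have $J=N(c)\Sigma^{1/2}$. The numerator of the ratio is therefore $|c|^2v^T\Sigma v/(K+1)$, and the denominator is $|c|^2v^T\Sigma v$. ∎

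### A.10 Proof of Lemma 3

Write $\mathbb P_n\phi=n^{-1}\sum_iW_i1_{\mathbb B}(X_i)\phi_i$ and $\mathbb P\phi=E\,\mathbb P_n\phi$, and let $\mathbb G_n=\sqrt n(\mathbb P_n-\mathbb P)$. Put $\|\phi\|_n^2=\mathbb P_n\phi^2$. The function $\omega^*=\ell/f_W$ is bounded, and $\mathbb P(\omega^*\phi)=\int\ell\phi\,dx$ for functions $\phi$ of $x$. We use the standard facts that half-spaces have polynomial $L^2$ covering numbers and form a Donsker class (van der Vaart and Wellner, 1996, Chapters 2.5 and 2.6).

We first bound the minimum of (7). Partition $\mathbb B$ into finitely many cells $C$ of positive volume and diameter at most $\varepsilon$. Let $\Pi$ denote averaging over cells with respect to $\mathbb P$, and put
$$\tilde\omega=\omega^*-\sum_C1_C\,\frac{(\mathbb P_n-\mathbb P)(\omega^*1_C)}{\mathbb P_n1_C}.$$
For fixed $\varepsilon$, we have $\|\tilde\omega-\omega^*\|_n=o_p(1)$. Uniformly in $H$,
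$$\begin{aligned}\sqrt n\Big\{\mathbb P_n(\tilde\omega1_H)-\int_H\ell\Big\}&=\mathbb G_n(\omega^*1_H)-\sum_C\frac{\mathbb P_n1_{H\cap C}}{\mathbb P_n1_C}\,\mathbb G_n(\omega^*1_C)\\&=\mathbb G_n\{\omega^*(1_H-\Pi1_H)\}+o_p(1).\end{aligned}$$

The last process converges weakly to a centered Gaussian process. Its index functions vanish at distance greater than $\varepsilon$ from $\partial H$. Since $\ell^2/f_W$ is bounded, their squared $L^2(\mathbb P)$ norms are $O(\varepsilon)$. Since $I-\Pi$ is an $L^2(\mathbb P)$ contraction, their covering numbers are polynomial, uniformly in $\varepsilon$.

By Dudley's entropy bound, the expected supremum of the absolute value of the limit is $O(\sqrt{\varepsilon\log(1/\varepsilon)})$. Compare $\hat\omega$ with $\tilde\omega$ in (7), let $n\to\infty$, and then let $\varepsilon\to0$. This gives
$$n\,\mathcal I(\hat\omega)^2+\|\hat\omega\|_n^2\le\|\omega^*\|_n^2+o_p(1). \tag{A.1}$$

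In particular, $\mathcal I(\hat\omega)=o_p(1)$ and $\|\hat\omega\|_n=O_p(1)$. Hence $\mathbb P_n\{(\hat\omega-\omega^*)\phi\}=o_p(1)$ for every finite linear combination $\phi$ of half-space indicators. These combinations are dense in $L^2(\mathbb B,f_W\,dx)$, because a finite signed measure that vanishes on all half-spaces is zero.

Approximate $\omega^*$ by such combinations. The Cauchy–Schwarz inequality and the law of large numbers then give $\mathbb P_n\{(\hat\omega-\omega^*)\omega^*\}=o_p(1)$. Thus
$$\|\hat\omega\|_n^2=\|\omega^*\|_n^2+\|\hat\omega-\omega^*\|_n^2+o_p(1).$$
Substituting this into (A.1) proves the lemma. ∎

### A.11 Proof of Theorem 6

By (C3) and the Donsker property,
$$\Delta_n=\sup_H\Big|\int_{H\cap\mathbb B}\{\pi_0-\pi(\cdot,\gamma_0)\}f\,dx\Big|+O_p(n^{-1/2}).$$
The supremum is zero exactly when the propensity model is correct on $\mathbb B$. So Step 2 selects the stated $(W,U)$ with probability tending to one, and we may analyze that fixed choice. By (C4), $E\{U(\eta_0)\mid X,W=1\}=\tau(X)$ on $\mathbb B$.

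Fix $\ell=\partial_kw_j$ and write
$$\hat\theta_{jk}-\int\ell\tau=\Big\{\mathbb P_n(\hat\omega\tau)-\int\ell\tau\Big\}+\mathbb P_n[\hat\omega\{U(\eta_0)-\tau\}]+\mathbb P_n[\hat\omega\{U(\hat\eta)-U(\eta_0)\}].$$

For the first term, note that $Q$ has bounded variation on $[-|\beta_0|,|\beta_0|]$. Almost everywhere on $\mathbb B$, the function $\tau$ is therefore an integral of half-space indicators against a finite signed measure. The term is at most a constant times $\mathcal I(\hat\omega)$ in absolute value, so it is $o_p(n^{-1/2})$ by Lemma 3.

For the second term, condition on all $(X_i,W_i)$, which determine the weights. Replacing $\hat\omega$ by $\omega^*$ causes an error with conditional mean zero. Its conditional variance is at most a constant times $\|\hat\omega-\omega^*\|_n^2/n$. This error is also $o_p(n^{-1/2})$.

For the third term, the Taylor remainder of $U_i$ is at most a constant times $(1+|Y_i|)|\hat\eta-\eta_0|^2$. By Lemma 3 and the Cauchy–Schwarz inequality, the term equals
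$$\mathbb P\Big\{\omega^*\frac{\partial U(\eta_0)}{\partial\eta^T}\Big\}(\hat\eta-\eta_0)+o_p(n^{-1/2}).$$

Combining these expansions with Lemma 2 and (C3) gives
$$\hat\Psi(b_0)=n^{-1}\sum_i\zeta_i+o_p(n^{-1/2}),\qquad \hat c_j:=-\hat\theta_{j1}=c_j+o_p(1).$$
Finally, $\hat\Psi(b)=\hat\Psi(b_0)-N(\hat c)(b-b_0)$, and $N(c)$ has rank $p$ by Lemma 2 and (5). Hence $\hat b-b_0=\{M+o_p(1)\}\hat\Psi(b_0)$, and the central limit theorem completes the proof. ∎
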